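# Learning a Hidden Hypergraph from a Hereditary Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which hereditary classes of hypergraphs can be learned efficiently with edge-detecting queries. A class is hereditary if it is closed under deleting rows and columns of the incidence matrix. No bound on the edge sizes is assumed. We show that there are exactly three types of hereditary classes, separated by two explicit families of obstructions. A class of the first type is learnable in deterministic polynomial time. A class of the second type needs exponentially many queries, but is learnable in polynomial time once the *ratio* of the edge sizes is bounded. For a class of the third type a bounded ratio does not help, while a bounded *difference* does. One procedure gives all the upper bounds. For classes of the first type that are closed under duplicating vertices, we also obtain the exact exponent: the query complexity is $\Theta(s^k+s\log n)$, where $s$ is the total size of the edges, $n\ge s^2$ bounds the number of vertices, and $k\geq 2$ is the order of the largest obstruction in the class.

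**Keywords:** query learning, hypergraph, monotone DNF, hereditary class, independent covering family

## 1. Introduction

Let $H=(V,E)$ be a hypergraph whose vertices are known and whose edges are hidden. An *edge-detecting query* names a set $S\subseteq V$. Its answer $Q_H(S)$ is 1 if some edge lies inside $S$, and 0 otherwise. Recovering $E$ from these answers is the same as learning a monotone DNF formula from membership queries alone. We write $n=|V|$ and $m=|E|$, and call $s=\sum_{e\in E}|e|$ the *size* of $H$. If the smallest and largest edges have $a$ and $b$ vertices, then $H$ has *ratio* $b/a$ and *spread* $b-a$.

In general the problem needs exponentially many queries (Angluin, 1988). Angluin and Chen (2006) attributed the difficulty to small edges concealing large ones. They learned hypergraphs with edges of size at most $r$ and spread $\Delta$ using $2^{O((1+\Delta)r)}m^{1+\Delta/2}\,\mathrm{poly}(\log n)$ queries. Abasi et al. (2014) gave nearly optimal algorithms when the edge size or the number of edges is bounded. Balkanski et al. (2022) gave polynomial algorithms for hypergraphs with disjoint edges, and for hypergraphs in which both the degree and the ratio are bounded. They asked which families can be learned without exponential dependence on the edge size, in particular when the ratio is unbounded.

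These results treat one class at a time, and the edge sizes enter them in three different ways: through the spread, through the ratio, or not at all. We answer the question for all hereditary classes, and show that these are the only three possibilities.

**Definition 1** *A* pattern *of $H=(V,E)$ is a set system $(W,\{e\cap W: e\in F\})$, where $W\subseteq V$ and $F\subseteq E$, whose sets are non-empty and do not contain one another. A class of hypergraphs is* hereditary *if it contains every isomorphic copy of every pattern of each of its members.*

Upper bounds on the edge size, the degree, the size of intersections or the VC dimension all define hereditary classes. So does any list of forbidden submatrices, and so does representability by points and geometric ranges of a given kind.

For $k\ge2$ and $c\ge0$, let $M(k,c)$ have vertices $x_1,y_1,\dots,x_k,y_k$, a further set $C$ of $c$ vertices, and the $k+1$ edges

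$$C\cup\{x_1,y_1\},\ \dots,\ C\cup\{x_k,y_k\},\qquad C\cup\{x_1,\dots,x_k\}.$$

The hypergraph $M(k,0)$ is the hard example of Angluin (1988). Adding a common set $C$ is the reduction that Angluin and Chen (2006) use for almost uniform hypergraphs. Our main theorem says that these examples account for all hardness in hereditary classes.

**Theorem 2** *Every hereditary class $\mathcal C$ is of exactly one of the following types.*

- ***Type I.*** *Some $M(k,0)$ is not in $\mathcal C$. Then $\mathcal C$ is learnable in deterministic polynomial time.*
- ***Type II.*** *Every $M(k,0)$ is in $\mathcal C$, but some $M(k,c)$ is not. Then learning $\mathcal C$ needs $\Omega(2^{n/2})$ queries. For each fixed $\rho$, the members of ratio at most $\rho$ are learnable in randomized polynomial time, with exponent polynomial in $\rho$. They need $\Omega(4^\rho)$ queries.*
- ***Type III.*** *Every $M(k,c)$ is in $\mathcal C$. Then for each fixed $\rho>1$, the members of ratio at most $\rho$ need $2^{\Omega(n)}$ queries. For each fixed $\Delta$, the members of spread at most $\Delta$ are learnable in randomized polynomial time, with exponent $O(\Delta+1)$. They need $\Omega(2^\Delta)$ queries.*

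*The lower bounds hold for randomized algorithms. Those stated in terms of $n$ hold for infinitely many $n$, on hypergraphs with at most $n$ edges. In every upper bound, the number of queries depends on $n$ only through an additive term $O(s\log n)$.*

In particular, no hereditary class has a complexity between polynomial and exponential. If a hereditary class can be learned with polynomially many queries, using randomness and unlimited computation, then it can be learned in deterministic polynomial time.

The exponent for Type I is governed by the following parameter.

**Definition 3** *A* screen *of order $k$ for a vertex set $z$ consists of edges $e_1,\dots,e_k$ and vertices $x_j\in e_j\cap z$ and $y_j\in e_j\setminus z$, such that neither $x_j$ nor $y_j$ lies in $e_i$ for $i\ne j$. The* hiding number *of a hypergraph is the largest order of a screen for one of its edges. The hiding number of a class is the supremum over its members.*

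To *duplicate* a vertex is to add a new vertex that lies in exactly the same edges.

**Theorem 4** *Hypergraphs of hiding number at most $k$ can be learned deterministically with*

$$\sum_{i=0}^k\binom si+O(s\log n)$$

*queries, in time $(s+1)^k\,\mathrm{poly}(n,s)$.*

*Conversely, let $\mathcal C$ be any hereditary class that is closed under duplication and has hiding number $k$, where $2\le k<\infty$. Learning the members of $\mathcal C$ of size at most $s$ on at most $n$ vertices, where $n\ge s^2$, needs $\Omega_k(s^k+s\log n)$ queries.*

The algorithm is therefore optimal up to a constant factor on each of these classes. For example, a family of intervals in an unknown linear order is learnable with $\Theta(s^2+s\log n)$ queries. We also show that the exponent of Balkanski et al. (2022) for low-degree hypergraphs is nearly optimal.

Our algorithms follow the scheme of Angluin and Chen (2006), which covers the possible missing edges by independent sets of the known edges. The new ingredient is the cover. We take a few known edges, remove one vertex from each, and extend their union greedily to a maximal independent set. Lemma 7 shows that a set missed by all these extensions lies behind a large screen.

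This lemma is related in spirit to the bounds on the number of maximal independent sets in graphs without a large induced matching (Balas and Yu, 1989), which Yolov (2016) extended to bounded edge size using matching minors. Counting all maximal independent sets cannot prove Theorem 4, because a family of disjoint edges has hiding number 0 and can have exponentially many of them.

Ezra et al. (2026) recently showed that a minimum-weight edge of any hidden hypergraph can be found in polynomial time. By branching on vertices, this already gives polynomial learning for spread 0. We prove the bound for spread $\Delta$ to show that the same procedure handles Type III. The main new content of Theorem 2 lies in Types I and II.

Section 3 constructs the cover, and Section 4 turns it into a deterministic algorithm. Section 5 proves the lower bounds. Section 6 treats bounded ratio and bounded spread. Section 7 proves Theorem 2 and gives examples.

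## 2. Preliminaries

Edges are non-empty and no edge contains another, since queries reveal only the minimal edges. A vertex set is *independent* if it contains no edge. We write $S+v$ and $S-v$ for adding and removing one vertex. The empty family of edges counts as a screen of order 0. In asymptotic statements, $n,s\ge2$.

Suppose that an edge $z$ has a screen of order at least $k\ge 2$. Restricting $z,e_1,\dots,e_k$ to the vertices $x_j,y_j$ with $j\le k$ gives the pattern $M(k,0)$. So a hereditary class that omits $M(k,0)$ has hiding number less than $k$.

Lower bounds concern the worst-case number of queries of algorithms that succeed with probability at least $2/3$ on every target.

We use the following form of the edge-finding routine of Angluin and Chen (2006).

**Lemma 5** *Given $S$ with $Q_H(S)=1$, an edge $e\subseteq S$ can be found deterministically with $O(|e|\log n)$ queries.*

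**Proof** Maintain disjoint sets $F$ and $R$, initially $\emptyset$ and $S$, such that $F\cup R$ contains an edge and every edge inside $F\cup R$ contains $F$. If $Q_H(F)=1$, then $F$ is an edge. Otherwise, order $R$ and find by binary search its shortest prefix $R'$ with $Q_H(F\cup R')=1$. Every edge inside $F\cup R'$ contains the last vertex $v$ of $R'$. Replace $F$ by $F+v$ and $R$ by $R'-v$. Each vertex of the output costs $O(\log n)$ queries. ■

## 3. A Covering Family Of Greedy Completions

Fix a hypergraph $K$ on $V$ and a linear order $\pi$ of $V$. In the algorithms, $K$ will consist of the edges found so far.

**Definition 6** *The* completion *$G_K(X)$ of an independent set $X$ is obtained by starting from $X$, scanning the other vertices in the order $\pi$, and adding each vertex that leaves the current set independent in $K$. A* $k$-seed *of $K$ is an independent set that is a union of at most $k$ sets of the form $e-y$, where $e$ is an edge of $K$ and $y\in e$.*

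The empty set is a $k$-seed. A hypergraph of size $s$ has at most $\sum_{i\le k}\binom si\le(s+1)^k$ such seeds.

**Example 1** *Let $K$ have edges $\{1,3\},\{2,4\},\{5,6\}$, with the natural order, and let $z=\{3,4,5\}$. The completion of $\emptyset$ is $\{1,2,5\}$, which does not contain $z$. The first two edges form a screen for $z$. They give the 2-seed $\{3,4\}$, whose completion is $z$.*

Let $P(z)$ denote the shortest prefix of $\pi$ that contains $z$.

**Lemma 7** *Let $z$ be independent in $K$. For every order $\pi$ there is a screen for $z$ in $K$, of some order $k\ge0$, such that*

1. *all edges of the screen lie inside $P(z)$, and*
2. *$z\subseteq G_K(X)$ for some $k$-seed $X$.*

**Proof** Let $I=G_K(z)$, and let $I_{<v}$ be the set of vertices of $I$ that precede $v$. Each vertex $y\notin I$ was rejected during the scan. So we can choose an edge $e_y$ with

$$y\in e_y\subseteq (z\cup I_{<y})+y. \tag{1}$$

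Let $L_y$ be the set of vertices of $e_y$ that come after $y$, and let $L=\bigcup_{y\notin I}L_y$. By (1), $L\subseteq z$.

The edges $e_y$ with $L_y\neq\emptyset$ cover $L$. Choose an inclusion-minimal set $Y\subseteq\{y\notin I:L_y\ne\emptyset\}$ whose edges still cover $L$, and let $k=|Y|$.

We first check that these edges form a screen. By minimality, for each $y\in Y$ the edge $e_y$ contains a vertex $x_y\in L\subseteq z$ that lies in no other chosen edge. The vertex $y$ is outside $I$, and hence outside $z$. It lies in no other chosen edge, because $e_{y'}\subseteq I+y'$.

Each $y\in Y$ precedes a vertex of $z$, since $L_y\ne\emptyset$. Together with (1), this gives $e_y\subseteq P(z)$ and proves the first claim.

For the second claim, put $X=\bigcup_{y\in Y}(e_y-y)$. Then $L\subseteq X\subseteq I$, so $X$ is a $k$-seed. We show by induction that when the scan starting from $X$ reaches a vertex $v$, the current set is $X\cup I_{<v}$.

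- If $v\in I$, adding $v$ gives a subset of $I$. So $v$ is accepted, or is already present.
- If $v\notin I$, then $e_v-v\subseteq I_{<v}\cup L_v\subseteq I_{<v}\cup X$. So $v$ is rejected.

Therefore $G_K(X)=I\supseteq z$. ■

The completions of the $k$-seeds thus cover every independent set that has no screen of order $k+1$. For a class of hiding number at most $k$, they serve as an independent covering family for the edges that may still be missing.

## 4. A Deterministic Algorithm

Algorithm 1 starts from a hypergraph $K$ formed by some of the edges of the target $H$. It enlarges $K$ until all completions are answered 0.

**Algorithm 1** SATURATE$(K,\pi,k)$

```
1: while K has a k-seed X such that G_K(X) has not been queried in this call do
2:     Query G_K(X).
3:     if the answer is 1 then
4:         Find an edge inside G_K(X) by Lemma 5, and add it to K.
5:     end if
6: end while
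```

**Lemma 8** *Let $H$ have size $s$. In one call of SATURATE, at most $\sum_{i\le k}\binom si$ queries in line 2 are answered 0, and each query answered 1 yields a new edge. When the call ends, no edge of $H$ lies in the completion of a $k$-seed of $K$.*

**Proof** A completion contains no edge of the current $K$, so an edge found inside it is new.

Suppose that $S=G_K(X)$ is answered 0. Then $S$ is independent in $H$, and $X$ is a $k$-seed of $H$. Every vertex that the scan rejected completed an edge of $K$, and hence an edge of $H$. Every vertex that it accepted kept the current set inside $S$. So the scan makes the same decisions in $H$ as in $K$, and $S=G_H(X)$. No set is queried twice in line 2. The number of answers 0 is therefore at most the number of $k$-seeds of $H$.

When the call ends, the completion of every $k$-seed of $K$ has been queried. None of them was answered 1, since it would then contain an edge of $K$. ■

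**Proof of the upper bound in Theorem 4** Call SATURATE once, with any order and with $K$ initially edgeless. Suppose that an edge $z$ of $H$ is missing at the end. It is independent in $K$, since edges do not contain one another. The screen given by Lemma 7 is also a screen in $H$, so its order is at most $k$. Hence $z$ lies in the completion of a $k$-seed of $K$, contradicting Lemma 8.

The query bound follows from Lemmas 5 and 8. The list of completions changes only when an edge is added, so it is computed at most $m+1$ times. This gives the time bound. ■

The same argument gives a guarantee for an arbitrary target: the algorithm finds every edge that has no screen of order $k+1$.

## 5. Lower Bounds

We use the adversary argument of Angluin (1988), which Abasi et al. (2014) applied to large disjoint edges. We state it in a form that allows the edges to overlap.

**Lemma 9** *Let $k,t\ge2$, and let $H$ have edges $z,e_1,\dots,e_k$, where $e_j\setminus z=\{y_j\}$. Suppose that each $e_j$ contains a set $B_j$ of $t$ vertices that includes $y_j$ and is disjoint from $e_i$ for all $i\neq j$. Then learning the isomorphic copies of $H$ needs at least $\frac23t^k-1$ queries.*

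**Proof** For $u\in B_1\times\dots\times B_k$, let

$$z_u=(z\cup\{y_1,\dots,y_k\})\setminus\{u_1,\dots,u_k\},$$

and let $H_u$ have edges $z_u,e_1,\dots,e_k$. Exchanging $y_j$ with $u_j$ for every $j$ is an isomorphism from $H$ to $H_u$. Let $H_0$ have only the edges $e_1,\dots,e_k$.

If $u_j\ne u'_j$, then $z_u\cup z_{u'}$ contains $e_j$. So a set that is independent in $H_0$ contains at most one $z_u$. Consequently, on any query at most one $H_u$ disagrees with $H_0$.

Fix the random choices of an algorithm that makes at most $q$ queries, and run it for at most $q$ queries with the answers of $H_0$. All but at most $q$ of the targets $H_u$ produce this same run, and its output is correct for at most one of them. For uniformly random $u$, the success probability is therefore at most $(q+1)/t^k$. ■

Taking $B_j=\{x_j,y_j\}$ shows that the copies of $M(k,c)$ need $\Omega(2^k)$ queries.

**Proof of the lower bound in Theorem 4** The class contains $M(k,0)$. Duplicate each $x_j$ until it has $t-1$ copies in all. The result has size less than $2kt$ and satisfies Lemma 9 with $B_j=e_j$. Taking $t=\lfloor s/(2k)\rfloor$ gives the bound $\Omega_k(s^k)$.

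A singleton edge together with an isolated vertex is a pattern of $M(k,0)$. By duplication, the class contains all $\binom ns\ge n^{s/2}$ hypergraphs on $n$ vertices that have a single edge, of size $s$. With its random choices fixed, an algorithm making $q$ queries has at most $2^q$ outputs. So $2^q\ge\frac23n^{s/2}$, and $q=\Omega(s\log n)$. ■

For maximum degree $d$ and ratio $\rho$, Balkanski et al. (2022) use $O((2n)^{\rho d+1}\log^2n)$ queries. The lower bound they quote has exponent $\rho$. In fact the product $\rho d$ is needed.

**Corollary 10** *Fix integers $\rho,d\ge2$ with $(\rho-1)(d-1)\ge2$. Learning hypergraphs of maximum degree at most $d$ and ratio at most $\rho$ needs $\Omega(n^{(\rho-1)(d-1)})$ queries.*

**Proof** Take $\rho-1$ disjoint sets of $\rho dt$ vertices each, called cores. For each core, form $d-1$ edges, each consisting of that core and its own block $B_j$ of $t$ new vertices. Let $z$ contain all vertices except one from each block.

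Every degree is at most $d$. Each $e_j$ has $(\rho d+1)t$ vertices, and $\rho dt\le|z|\le(\rho^2-1)dt$, so the ratio is at most $\rho$. There are $O_{\rho,d}(t)$ vertices. Apply Lemma 9. ■

## 6. Learning Hypergraphs With Edges Of Similar Size

When the edge sizes are close, large screens may exist, but a random order avoids them with inverse polynomial probability.

### 6.1 The Algorithm

Algorithm 2 repeats SATURATE with independent random orders. It does not need to know $m$ or $s$.

**Algorithm 2** LEARN$(k,q,\delta)$

```
1: K ← the edgeless hypergraph on V.
2: repeat
3:     Let m' be the number of edges of K, and let s' be its size.
4:     T ← ⌈(s'+1)^q ln((m'+2)²/δ)⌉.
5:     Call SATURATE(K, π, k) for up to T independent uniform orders π,
       stopping after the first call that adds an edge.
6: until line 5 adds no edge
7: Output K.
```

### 6.2 Analysis

**Lemma 11** *Suppose that the following holds for every hypergraph $K$ formed by edges of $H$, and every edge $z$ of $H$ missing from $K$. If $K$ has size $s'$, then with probability at least $(s'+1)^{-q}$ over $\pi$, the completion of some $k$-seed of $K$ contains $z$.*

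*Then LEARN outputs $H$ with probability at least $1-\delta$. It makes*

$$O\Big((s+1)^{k+q+1}\log\frac{s+2}{\delta}+s\log n\Big)$$

*queries, and its running time is at most this bound times $\mathrm{poly}(n,s)$.*

**Proof** Consider an iteration that begins with $K\ne H$, and fix a missing edge $z$. By Lemma 8, a call whose order puts $z$ in the completion of a $k$-seed must add an edge. So the iteration fails to add an edge with probability at most $\delta/(m'+2)^2$. The value of $m'$ increases from one iteration to the next, and $\sum_{i\ge0}(i+2)^{-2}<1$. This proves the error bound.

There are at most $m+1\le s+1$ iterations. The remaining bounds follow from Lemmas 5 and 8. ■

We now give the two probability estimates. The first uses a sampling rate of the kind chosen by Angluin and Chen (2006) and Balkanski et al. (2022).

**Lemma 12** *Let $K$ have $m$ edges, each with at least $a$ vertices, and let $|z|\le\rho a$. With probability at least $(m+1)^{-(2\rho+1)}$, every edge inside $P(z)$ has at least $a/2$ vertices in $z$.*

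**Proof** Generate $\pi$ by sorting independent uniform labels in $[0,1]$. Let $R$ be the set of vertices with label at most $\theta=(m+1)^{-2/a}$. Then

$$\Pr[z\subseteq R]=\theta^{|z|}\ge(m+1)^{-2\rho}.$$

Condition on this event, which implies $P(z)\subseteq R$. An edge with fewer than $a/2$ vertices in $z$ has more than $a/2$ vertices outside $z$. It lies inside $R$ with probability at most $\theta^{a/2}=1/(m+1)$. By the union bound, no such edge lies inside $R$ with probability at least $1/(m+1)$. ■

The second estimate counts random chains, as in Lubell's (1966) proof of Sperner's theorem.

**Lemma 13** *Let $K$ have size $s$. Let $z$ be independent in $K$, with $|z|\le|e|+\Delta$ for every edge $e$. With probability at least $(s+1)^{-(\Delta+2)}$, the completion of some 1-seed contains $z$.*

**Proof** If $K$ has no edges, then $G_K(\emptyset)=V$. Otherwise, discard from $V$ and from $z$ all vertices that lie in no edge. These vertices belong to every completion and affect no decision of the scan. We may thus assume $n\le s$.

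Call $(S,v)$ a *boundary pair* if $z\subseteq S$, the set $S$ is independent, and $S+v$ is not. For $X\subseteq S$, let $A(X,S,v)$ be the event that the vertices outside $X$ preceding $v$ are exactly those of $S\setminus X$. Then

$$\Pr[A(X,S,v)]=\frac1{n-|S|}\binom{n-|X|}{n-|S|}^{-1}. \tag{2}$$

If we add the other vertices to $z$ in the order $\pi$, there is exactly one step at which independence is lost. So the events $A(z,S,v)$, over all boundary pairs, partition the probability space.

For each boundary pair choose an edge $e\subseteq S+v$. It contains $v$, so $X=e-v$ is a 1-seed inside $S$, and $|X|\ge|z|-\Delta-1$. The coefficient $\binom Nj$ is non-decreasing in $N$, and $\binom{N+1}j\le n\binom Nj$ for $j\le N<n$. Hence (2) gives

$$\Pr[A(e-v,S,v)]\ge n^{-(\Delta+1)}\Pr[A(z,S,v)].$$

The probabilities on the left therefore sum to at least $n^{-(\Delta+1)}$.

There are $s$ possible pairs $(e,v)$, and for a fixed one the events with different $S$ are disjoint. So each order belongs to at most $s$ of the events $A(e-v,S,v)$, and their union has probability at least $s^{-(\Delta+2)}$. On the event $A(e-v,S,v)$, the scan from $e-v$ begins by accepting all remaining vertices of $S$. Thus $G_K(e-v)\supseteq S\supseteq z$. ■

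## 7. The Classification

### 7.1 Proof Of The Main Theorem

By Lemmas 7 and 12, only screens whose edges meet $z$ in many vertices matter when the ratio is bounded. The double counting of Kővári et al. (1954) bounds their order.

**Lemma 14** *Let $c\ge2$, and suppose that $M(c,c)$ is not a pattern of $H$. Let $z$ be an edge with $|z|\le\rho a$, where $\rho\geq1$. A screen for $z$ whose edges each have at least $a/2$ vertices in $z$ has order at most $c(4\rho)^c$.*

**Proof** Let $k$ be the order. The vertices $x_j$ are distinct members of $z$, so $k\le\rho a$. This settles the case $a<4c$. Assume now that $a\ge4c$.

Suppose that a set $C\subseteq z$ of $c$ vertices lies in $c$ edges of the screen. Each vertex of $C$ lies in at least two of these edges, so it is none of the $x_j$ or $y_j$. Restrict $z$ and these $c$ edges to $C$ and their vertices $x_j,y_j$. The result is $M(c,c)$, a contradiction.

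So every $c$-subset of $z$ lies in fewer than $c$ edges of the screen, and

$$k\binom{\lceil a/2\rceil}{c}\le c\binom{|z|}c.$$

It follows that $k\le c\,\big(\rho a/(a/2-c)\big)^c\le c(4\rho)^c$. ■

**Proof of Theorem 2** The three defining conditions are mutually exclusive and cover all cases.

*Type I.* If $M(k,0)\notin\mathcal C$, then $\mathcal C$ has hiding number less than $k$. Apply Theorem 4.

*Type II.* The hypergraph $M(k,0)$ has $2k$ vertices, $k+1$ edges and ratio $k/2$. Lemma 9 gives both lower bounds.

For the upper bound, suppose that $M(k_0,c_0)\notin\mathcal C$, and let $c=\max(k_0,c_0)$. Since $M(k_0,c_0)$ is a pattern of $M(c,c)$, no member of $\mathcal C$ has $M(c,c)$ as a pattern. Let $H\in\mathcal C$ have ratio at most $\rho$ and smallest edge size $a$. Let $K$ and $z$ be as in Lemma 11.

With probability at least $(s'+1)^{-(2\rho+1)}$, the event of Lemma 12 holds for $K$. Every edge of the screen given by Lemma 7 then has at least $a/2$ vertices in $z$. By Lemma 14, this screen has order at most $c(4\rho)^c$. So Lemma 11 applies with $k=\lfloor c(4\rho)^c\rfloor$ and $q=2\rho+1$.

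*Type III.* Given $\rho>1$, take $c=\lceil k/(\rho-1)\rceil$. Then $M(k,c)$ has ratio at most $\rho$, has $O_\rho(k)$ vertices, and has $k+1$ edges. Its copies need $\Omega(2^k)$ queries by Lemma 9. The same lemma applied to $M(\Delta+2,0)$, which has spread $\Delta$, gives the bound $\Omega(2^\Delta)$.

For the upper bound, Lemma 13 shows that Lemma 11 applies with $k=1$ and $q=\Delta+2$. ■

Under closure by duplication, the exponent in Type II is also determined up to a constant factor.

**Corollary 15** *Let $\mathcal C$ be of Type II and closed under duplication. For fixed $\rho\ge2$, its members of ratio at most $\rho$ can be learned with $s^{O(\rho)}+O(s\log n)$ queries, and they need $\Omega_\rho(s^{\lfloor\rho\rfloor})$ queries. The constant in the exponent depends only on $\mathcal C$.*

**Proof** Some $M(c,1)$ is not in $\mathcal C$, since otherwise duplication would give every $M(k,c)$. As in Lemma 14, each vertex of $z$ then lies in fewer than $c$ edges of a screen. The order of the screen used in the proof above therefore satisfies $ka/2\le c|z|$, which gives $k\le2c\rho$.

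For the lower bound, use the duplicated $M(k,0)$ of Section 5 with $k=\lfloor\rho\rfloor$. Its edge sizes are $t$ and $k(t-1)$, so its ratio is at most $\rho$. ■

### 7.2 Examples

*Type I.* This type includes hypergraphs of bounded edge size, and those in which each edge meets a bounded number of others. Disjoint edges and boundedly many edges are special cases of the latter. It also includes geometric classes in which the edge size, the degree and the ratio are all unbounded.

**Corollary 16** *Each of the following classes has query complexity $\Theta(s^2+s\log n)$ for $n\ge s^2$: intervals of an unknown linear order, arcs of an unknown cyclic order, and sets cut out by half-planes from an unknown placement of the vertices in the plane, where positions may coincide.*

**Proof** Each class is hereditary, is closed under duplication, and contains $M(2,0)$. Placing the vertices on a circle shows that the third class contains the first two. By Theorem 4, it suffices to show that half-planes admit no screen of order 3.

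Given such a screen, let $R_j$ be the set of points in the half-plane of $e_j$ and in neither of the other two. This set is convex and contains $x_j$ and $y_j$, so it meets the boundary line of the half-plane of $z$. Each of the three half-planes therefore meets that line in a ray or in the whole line, and none of these intersections contains another. This is impossible, since among three rays on a line two point in the same direction. ■

*Type II.* The class of maximum degree at most $d$, for $d\ge2$, contains every $M(k,0)$ and omits $M(d,1)$. The class in which any two edges share at most $\lambda$ vertices, for $\lambda\ge1$, contains every $M(k,0)$ and omits $M(2,\lambda)$. So hypergraphs with bounded intersections and bounded ratio are learnable in polynomial time, whatever their degrees. The same conclusion holds if no $c$ edges have $c$ vertices in common, for any fixed $c$.

*Type III.* Every $M(k,c)$ has VC dimension at most 2, because each vertex lies either in all edges or in at most two. So the class of hypergraphs of VC dimension at most 2 is already of Type III.

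### 7.3 Open Problems

Without closure under duplication, the hiding number need not be the exact exponent. For edges of size at most a fixed $r$, it can be as large as $r$, while the exponent of $m$ is about $r/2$ (Abasi et al., 2014). We have also made no attempt to save rounds. It would be interesting to know which classes of Type I can be learned with polynomially many queries in polylogarithmically many rounds.

## References

Hasan Abasi, Nader H. Bshouty, and Hanna Mazzawi. On exact learning monotone DNF from membership queries. In *Algorithmic Learning Theory*, 2014. arXiv:1405.0792.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Dana Angluin and Jiang Chen. Learning a hidden hypergraph. *Journal of Machine Learning Research*, 7:2215–2236, 2006.

Egon Balas and Chang Sung Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 19(2):247–253, 1989.

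Eric Balkanski, Oussama Hanguir, and Shatian Wang. Learning low degree hypergraphs. In *Conference on Learning Theory*, 2022. arXiv:2202.09989.

Tomer Ezra, Michal Feldman, Mathieu Molina, and Maya Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

Tamás Kővári, Vera T. Sós, and Pál Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

David Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1(2):299, 1966.

Nikola Yolov. Blocker size via matching minors. arXiv:1606.06263, 2016.
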